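\documentclass[12pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\scc}{\textsf{SCC}}
\newcommand{\scwc}{\textsf{SCWC}}
\newcommand{\cind}{\textsc{c-Independence}}
\newcommand{\cneu}{\textsc{c-Neutrality}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Categories from few menus:\\ a local and stable characterization of\\ stochastic choice with categorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sudano (2024) shows that a positive stochastic choice on $n$ items is a non-degenerate stochastic choice with categorization (\scc) exactly when one non-trivial set satisfies two axioms on all $2^n-1$ menus.
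We show that it is enough for every collection of at most $3n-5$ menus to have such a set, which may vary with the collection.
If zero probabilities are allowed, $7n$ menus suffice. In neither case do $n-1$.
The characterization is also stable. For $0\le\eps\le 1/20$, if every collection of $O(n\log n+\eps n^2)$ menus has a non-trivial set that satisfies the axioms up to $\eps$, then the choice is within $12\eps$ of one non-degenerate \scc, in $\ell_1$ distance on every menu.
For $(\ln n)/n\le\eps<1/72$, the order $\eps n^2$ is optimal.
For positive choices with weak categorization, the exact local characterization requires order $n^2$ menus, and this order suffices.
\end{abstract}

\section*{Introduction}

An agent who categorizes splits a decision in two. She settles on a kind of option, and only afterwards on an option of that kind.
Sudano (2024) turns this procedure into a model, \emph{stochastic choice with categorization} (\scc), which leaves both stages unrestricted.
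The main theorem of that paper says that a positive stochastic choice is a non-degenerate \scc{} if and only if some non-trivial set is a \emph{category}.
A category obeys two axioms: the odds among its members ignore what is offered outside (\cind), and the probabilities of outsiders ignore which of its members are offered (\cneu).

The theorem asks for a single set that passes these tests on all menus.
To reject the model through it, an analyst must exhibit a violation for each of $2^n-n-2$ candidate sets.
The theorem is also silent when the equalities in the axioms hold only approximately.
We strengthen it in both respects.

To illustrate, think of a shop with $100$ products, where every product on display is sometimes bought.
Suppose that demand on any $295$ assortments can be explained by some non-degenerate categorization, possibly a different one each time.
Our first result implies that a single categorization then explains demand on all $2^{100}-1$ assortments.
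In general, if a stochastic choice on $n$ items is not a non-degenerate \scc, this already shows on some $7n$ menus, and on some $3n-5$ menus if the choice is positive (Theorem~\ref{T:exact}).
At least $n$ menus may be needed.

Our second result admits errors.
Let $\eps\le1/20$, and suppose that each collection of at most $220(n\ln n+\eps n^2)$ menus has a non-trivial set satisfying the axioms up to $\eps$.
Then one non-degenerate \scc{} is within $12\eps$ of the choice on every menu (Theorem~\ref{T:stable}).
The factor $12$ depends neither on $n$ nor on how small the choice probabilities are.
Tolerance has a cost: for $\eps<1/72$, at least $\eps\binom n2$ menus are needed.
The number of menus is thus determined up to a constant factor when $\eps=0$ and when $(\ln n)/n\le\eps<1/72$. For the values of $\eps$ in between, our bounds differ by at most a logarithmic factor.

Finally, the linear bound is due to \cneu. For positive choices with weak categorization, where only \cind{} is imposed, the right order is $n^2$ (Theorem~\ref{T:weak}).

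\paragraph{Relationship with the literature.}
The model and the exact axioms are from Sudano (2024).
As reported there, Carpentiere and Doignon (2025) independently obtain the characterization in the wider setting of stochastic choice correspondences.
We stay with single-valued choice, and claim no novelty for the mere removal of positivity.
What we add is that the category may depend on the menus inspected, that few menus need be inspected together, and that the axioms may hold approximately.
We know of no earlier bounds of this kind for the model.
Section~\ref{S:lit} discusses other work and credits the combinatorial tools we use.

\smallskip
Section~\ref{S:model} sets up the model.
Section~\ref{S:exact} gives the local characterization and Section~\ref{S:stable} its stable version.
Section~\ref{S:weak} treats weak categorization, and Section~\ref{S:lit} the literature.
Concluding remarks follow. The Appendix contains the counterexamples and all proofs.

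\section{Stochastic choice with categorization}\label{S:model}

Let $X$ be a set of $n\ge3$ items and $\X$ the collection of its nonempty subsets, called menus.
A \textbf{stochastic choice} $p$ assigns to each menu $A$ a probability vector $p_A=p(\cdot,A)\in\mathbb R^X$ supported in $A$.
It is \textbf{positive} if $p(a,A)>0$ whenever $a\in A$. Positivity is assumed only where stated.
We put $p(T,A)=\sum_{x\in T}p(x,A)$, and write small menus without braces.
A set $C\subseteq X$ is \textbf{non-trivial} if $1<|C|<n$.

\begin{definition}[Sudano, 2024, with zeros allowed]
Let $\{X_i\}_{i\in I}$ be a partition of $X$ into classes, and let $\pi(A)$ be the set of indices of the classes that meet $A$.
The choice $p$ is an \scc{} for this partition if there are stochastic choices $\omega$ on $I$ and $\sigma_i$ on each $X_i$ such that
\[
p(a,A)=\omega(i,\pi(A))\,\sigma_i(a,A\cap X_i)\qquad\text{whenever } a\in A\cap X_i .
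\]
The \scc{} is \textbf{non-degenerate} if $1<|I|<n$, that is, if some class is non-trivial.
\end{definition}

If $p$ is positive, so are $\omega$ and the $\sigma_i$, and this is the original definition.

We need the axioms in a form that applies to part of the data and admits errors.
For $T\subseteq X$ let $\|u\|_T=\sum_{x\in T}|u(x)|$, and let $\|u\|=\|u\|_X$.
The distance between two stochastic choices is
\[
d(p,q)=\max_{A\in\X}\|p_A-q_A\|.
\]
The failure of $p_A$ and $p_B$ to be proportional on $T$ is measured by
\[
\rho_T(A,B)=\min\big\{\|\lambda p_A-\mu p_B\|_T:\ \lambda,\mu\ge0,\ \max\{\lambda,\mu\}=1\big\}.
\]
This quantity is nondecreasing in $T$. It vanishes exactly when one of the two restrictions to $T$ is a multiple of the other.

\begin{definition}\label{D:cat}
Let $\D\subseteq\X$ and $\eps\ge0$. A nonempty set $C\subseteq X$ is an \textbf{$\eps$-category on $\D$} if the following hold for all $A,B\in\D$ that both meet $C$.

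\smallskip
\cind: if $A\cap C=B\cap C$, then $\rho_C(A,B)\le\eps$.

\smallskip
\cneu: if $A\setminus C=B\setminus C$, then $\|p_A-p_B\|_{X\setminus C}\le\eps$.

\smallskip\noindent
A $0$-category on $\D$ is called a \textbf{category on $\D$}.
\end{definition}

For positive $p$, the categories on $\X$ are the categories of Sudano (2024).
The next proposition records what the definition means for the model. Part (a) is the argument behind Theorem~1 of that paper.

\begin{prop}\label{P:basic}
Let $p$ be a stochastic choice.
\begin{itemize}
\item[(a)] $p$ is an \scc{} for a partition if and only if every class is a category on $\X$.
\item[(b)] $p$ agrees on $\D$ with some non-degenerate \scc{} if and only if there is a non-trivial category on $\D$.
\item[(c)] If $q$ is an \scc{} with class $C$ and $d(p,q)\le\eps/2$, then $C$ is an $\eps$-category of $p$ on $\X$.
\end{itemize}
\end{prop}

\section{A local characterization}\label{S:exact}

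A rejection of the model has to dispose of exponentially many sets. Almost all of them can be removed at once, by withdrawing items one at a time.

\begin{definition}
A \textbf{chain} in a menu $Y$ is a sequence of menus $A_1\subset A_2\subset\dots\subset A_{|Y|}=Y$, with $A_k=\{z_1,\dots,z_k\}$, such that $z_k$ is a most likely choice from $A_k$ for every $k$.
\end{definition}

Every menu has a chain, built from the top down.

\begin{prop}\label{P:chain}
Fix a chain in $X$.
\begin{itemize}
\item[(a)] There is a linear order on $X$ in which every category on the chain is an interval.
\item[(b)] If $p$ is positive, any two categories on the chain are disjoint or nested.
\end{itemize}
\end{prop}

Proposition~2 of Sudano (2024) is part (b) for categories on $\X$. Here one chain is enough, and it leaves at most $n-2$ non-trivial candidates.
With zeros, quadratically many intervals may remain, but those with a common endpoint can be refuted together.
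This leads to our first main result.

\begin{theorem}\label{T:exact}
Let $p$ be a stochastic choice on $n\ge3$ items. Put $h=3n-5$ if $p$ is positive, and $h=7n$ otherwise.
There is a collection $\D$ of at most $h$ menus such that every category on $\D$ is a category on $\X$.
Consequently, the following are equivalent:
\begin{itemize}
\item[(1)] $p$ is a non-degenerate \scc;
\item[(2)] every collection of at most $h$ menus has a non-trivial category;
\item[(3)] on every collection of at most $h$ menus, $p$ agrees with some non-degenerate \scc.
\end{itemize}
With $n-1$ in place of $h$ the equivalence fails, even for positive $p$.
\end{theorem}

A non-trivial category on $\X$ satisfies (2) for all collections at once, so Theorem~\ref{T:exact} contains Theorem~1 of Sudano (2024).
By Proposition~\ref{P:basic}(a), the collection $\D$ also determines every partition for which $p$ is an \scc.

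\begin{remark}\label{R:dep}
The collection $\D$ has to depend on $p$.
Suppose that a fixed collection omits a menu $M$ with $|M|\ge2$. Let $C=M$ if $M\ne X$, and let $C$ be a pair otherwise.
Take a positive \scc{} with class $C$, and alter the odds between two items of $C$ on the menu $M$ alone.
Then $C$ is a category on the collection, but not on $\X$.
\end{remark}

\section{A stable characterization}\label{S:stable}

Each nonempty $C\subseteq X$ suggests a way to fit the model.
Define $p^C_A=p_A$ if $A\cap C=\varnothing$. Otherwise, define
\[
p^C(x,A)=
\begin{cases}
p(C,A\cup C)\,p(x,A\cap C)&\text{if }x\in C,\\
p(x,A\cup C)&\text{if }x\notin C.
\end{cases}
\]
Then $p^C$ is an \scc{} whose classes are $C$ and the remaining singletons.
It is non-degenerate if $C$ is non-trivial, and positive if $p$ is.

\begin{theorem}\label{T:stable}
Let $p$ be a stochastic choice on $n\ge3$ items, let $0\le\eps\le1/20$, and put $h=220(n\ln n+\eps n^2)$.
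There is a collection $\D$ of at most $h$ menus such that
\[
d(p,p^C)\le12\eps\qquad\text{for every $\eps$-category $C$ on $\D$.}
\]
Consequently, if every collection of at most $h$ menus has a non-trivial $\eps$-category, then $p$ is within distance $12\eps$ of a non-degenerate \scc.
\end{theorem}

Proposition~\ref{P:basic}(c) is a converse, up to the constant.

The proof of Theorem~\ref{T:exact} does not survive errors, because withdrawing one item from a large menu may move the probabilities by less than $\eps$.
We therefore use chains in menus of size about $1/\eps$, which accounts for the term $\eps n^2$.
Each step of a chain links the withdrawn item to one other item.
Menus of two and three items then force every set that is connected by these links to be an interval in one of $n$ short orders.
The term $\eps n^2$ cannot be avoided.

\begin{prop}\label{P:lower}
The uniform choice $p(a,A)=1/|A|$ is at distance at least $1/6$ from every non-degenerate \scc.
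Yet, for every $\eps\ge0$, each collection of fewer than $\max\{n,\eps\binom n2\}$ menus has a non-trivial $\eps$-category.
\end{prop}

So for $\eps<1/72$ no bound below $\max\{n,\eps\binom n2\}$ can replace $h$ in Theorem~\ref{T:stable}.
When also $\eps\ge(\ln n)/n$, we have $h\le440\eps n^2$, and the two bounds have the same order.

The results can be restated in terms of what a given number of menus can reveal.
Let $\delta(p)$ be the distance from $p$ to the set of non-degenerate \scc s.
Let $\tau_k(p)$ be the least $\eps$ such that every collection of at most $k$ menus has a non-trivial $\eps$-category.

\begin{corollary}\label{C:res}
For every stochastic choice $p$ and every $k\ge440\,n\ln n$,
\[
\min\Big\{\frac{\delta(p)}{12},\ \frac{k}{440\,n^2},\ \frac1{20}\Big\}\ \le\ \tau_k(p)\ \le\ 2\delta(p).
\]
For the uniform choice, $\delta(p)\ge1/6$ and $\tau_k(p)\le k/\binom n2$.
\end{corollary}

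In this range of $k$, the most revealing $k$ menus measure the distance to the model within a constant factor, up to a ceiling of order $k/n^2$. That ceiling cannot be raised by more than a constant factor.

\section{A generalization}\label{S:weak}

Sudano (2024) also lets the first stage depend on the whole menu.
A positive $p$ is a non-degenerate \emph{stochastic choice with weak categorization} (\scwc) if, for some partition with $1<|I|<n$,
\[
p(a,A)=\omega_A(i)\,\sigma_i(a,A\cap X_i)\qquad\text{whenever }a\in A\cap X_i,
\]
where each $\omega_A$ is a probability distribution on $\pi(A)$ and each $\sigma_i$ is a stochastic choice on $X_i$.
Call a nonempty set a \textbf{weak category on $\D$} if it satisfies \cind{} on $\D$ with $\eps=0$.
Theorem~4 of that paper states that a positive $p$ is a non-degenerate \scwc{} if and only if there is a non-trivial weak category on $\X$.
This characterization is local too, but linearly many menus no longer suffice.

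\begin{theorem}\label{T:weak}
A positive stochastic choice on $n\ge3$ items is a non-degenerate \scwc{} if and only if every collection of at most $2n(n-1)$ menus has a non-trivial weak category.
With $\binom n2$ in place of $2n(n-1)$ the equivalence fails.
\end{theorem}

\section{Related literature}\label{S:lit}

\subsection{On categories and nests}

Cantone, Giarlotta and Watson (2021) characterize the deterministic choices that decompose into two stages.
Kovach and Tserenjigmid (2022) characterize nested stochastic choice, in which Luce's rule holds within nests.
Yu, Ma and Zhao (2026) recover the nests of a Nested Logit model from $O(\log n)$ menus fixed in advance, under identifiability and general position assumptions.
They take the model as true and look for its partition.
We place no restriction on $p$ and ask how much evidence refutes all partitions.
Proposition~\ref{P:lower} and Remark~\ref{R:dep} show that neither a sublinear number of menus nor a small fixed design is possible for our question.

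\subsection{On approximate axioms}

Chambers and Echenique (2025) show, for choice under risk, under uncertainty and over time, that behavior which nearly satisfies an axiom has a utility close to one of the standard form.
Theorem~\ref{T:stable} is in the same spirit.
Its hypothesis is weakened in a second way, since the approximate category need only exist separately for each small collection of menus.

\subsection{On the combinatorial tools}

The order in Proposition~\ref{P:chain}(a) is analogous to a factorizing permutation in the modular decomposition of graphs (Capelle, Habib and de Montgolfier, 2002).
The closed sets of Appendix~\ref{A:triples} form a weak hierarchy in the sense of Bandelt and Dress (1989), and their intersection property is a standard feature of such families.
Our lists rest on Landau's (1953) theorem that every tournament has a king, iterated as in the sequences of kings of Wu and Sheng (2000).
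The random ranking in Appendix~\ref{A:windows} is borrowed from randomized search trees (Seidel and Aragon, 1996).
The forest argument in Appendix~\ref{A:uniform} is the familiar proof of a theorem of Bondy (1972).
The count in Appendix~\ref{A:weak} adapts the usual bound on the number of arcs in a minimal strongly connected digraph.

\section*{Conclusions}

Whether a stochastic choice is a non-degenerate \scc{} is settled by collections of linearly many menus, and the characterization tolerates small errors in the axioms at a loss that does not grow with the number of items.
Two quantitative questions remain.
We have not found the best constants in Theorem~\ref{T:exact}.
Nor do we know whether $n\ln n$ can be replaced by $n$ in Theorem~\ref{T:stable}, which matters only for $0<\eps<(\ln n)/n$.
Our results concern choice probabilities. They bound the size of the evidence against the model, and not the number of observations needed to find it.

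\appendix
\section*{APPENDIX}

\section{Counterexamples}

\subsection{Uniform choice}\label{A:uniform}

\begin{proof}[Proof of Proposition~\ref{P:lower}]
Let $q$ be an \scc{} with a non-trivial class $C$. Take distinct $a,b\in C$ and $x\notin C$.
Then $q(x,ax)=q(x,abx)$, whereas $p(x,ax)=1/2$ and $p(x,abx)=1/3$.
On one of these two menus the probabilities of $x$ differ by at least $1/12$, so $d(p,q)\ge1/6$.

Call $a$ a \emph{direction} of a collection $\mathcal F$ if two members of $\mathcal F$ differ exactly by the item $a$.
A nonempty $\mathcal F$ has at most $|\mathcal F|-1$ directions.
To see this, draw one edge on $\mathcal F$ for each direction. Along a cycle every item would be switched an even number of times, so the graph is a forest.

Now suppose that $\D$ has no non-trivial $\eps$-category.
The uniform choice satisfies \cind{} for every set, so each pair $\{a,b\}$ violates \cneu{} on $\D$.
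The two menus involved must have different sizes.
Up to exchanging $a$ and $b$, they are therefore $A$ and $A\setminus\{a\}$ with $a,b\in A$, and
\[
\eps<(|A|-2)\Big(\frac1{|A|-1}-\frac1{|A|}\Big)<\frac1{|A|}.
\]
Every pair thus contains a direction of $\D$. So there are at least $n-1$ directions, and $|\D|\ge n$.

If $\eps>0$, let $\D_b=\{A\in\D:b\in A,\ |A|<1/\eps\}$.
For each pair $\{a,b\}$, either $a$ is a direction of $\D_b$ or $b$ is a direction of $\D_a$.
Hence $\binom n2\le\sum_b|\D_b|\le|\D|/\eps$.
\end{proof}

\subsection{Weak categories}

\begin{counterexample}\label{E:weak}
Let $p$ give probabilities $2/3$ and $1/3$ to the items of each binary menu, and be uniform on all other menus.
A non-trivial set contains two items $a,b$ and misses an item $x$, so it violates \cind{} on the menus $ab$ and $abx$.
Thus $p$ is not a non-degenerate \scwc.

Let $|\D|\le\binom n2$.
If $\D$ omits a binary menu $ab$, then $a$ and $b$ are equally likely in every menu of $\D$ that contains both, so $\{a,b\}$ is a weak category on $\D$.
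Otherwise $\D$ consists of the binary menus. Each pair then lies in just one menu of $\D$, and is a weak category on $\D$.
\end{counterexample}

\section{Proofs}

\subsection{Preliminaries}

If $\alpha=p(T,A)$ and $\beta=p(T,B)$ are positive, then
\begin{equation}\label{E:cond}
\min\{\alpha,\beta\}\,\big\|p_A/\alpha-p_B/\beta\big\|_T\le2\rho_T(A,B).
\end{equation}
Indeed, for every $\mu\ge0$,
\[
\|p_A-(\alpha/\beta)p_B\|_T\le\|p_A-\mu p_B\|_T+|\mu\beta-\alpha|\le2\|p_A-\mu p_B\|_T,
\]
and the same holds with the menus exchanged.

\begin{proof}[Proof of Proposition~\ref{P:basic}]
(a) In an \scc, the restriction of $p_A$ to $X_i$ is a multiple of $\sigma_i(\cdot,A\cap X_i)$.
Its restriction to $X\setminus X_i$ depends only on $\pi(A)$ and $A\setminus X_i$. So each class is a category.

Conversely, let each class be a category on $\X$.
\cind{} for the menus $A$ and $A\cap X_i$ gives $p(a,A)=p(X_i,A)\,p(a,A\cap X_i)$ for $a\in A\cap X_i$.
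By \cneu, replacing a nonempty $A\cap X_j$ by $X_j$ preserves the probability of every item outside $X_j$, and hence of every class.
So $p(X_i,A)$ depends only on $\pi(A)$, and defines $\omega$.

(b) Necessity follows from (a).
For sufficiency, let $C$ be a non-trivial category on $\D$, and take $C$ and the remaining singletons as classes.
For $A\in\D$, let $\omega(\cdot,\pi(A))$ list the probabilities of the classes in $A$. This is well defined by \cneu.
For $A\in\D$ with $p(C,A)>0$, let the choice from $A\cap C$ be $p_A$ conditioned on $C$. This is well defined by \cind.
Make all unspecified choices uniform.

(c) Take $A,B$ meeting $C$.
If $A\setminus C=B\setminus C$, then $q_A=q_B$ outside $C$.
If $A\cap C=B\cap C$, then $\lambda q_A=\mu q_B$ on $C$ for some $\lambda,\mu\ge0$ with maximum $1$.
In both cases the triangle inequality gives the bound $\eps$ for $p$.
\end{proof}

\subsection{Refuting intervals}

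The following lemma serves both main theorems.

\begin{lemma}\label{L:int}
Let $\eps\ge0$, fix a linear order on $X$, and let $N\subseteq X$.
There is a collection of at most $6|N|$ menus such that every interval $K\subseteq N$ that is an $\eps$-category on it satisfies $d(p,p^K)\le12\eps$.
\end{lemma}

\begin{proof}
Identify $X$ with $\{1,\dots,n\}$ in the given order, and let $\triangle$ denote symmetric difference.
Let $K=[l,r]$, and let $A,B$ be menus that both meet $K$. The pair $(A,B)$ is
\begin{itemize}
\item a \emph{left witness} for $K$ if $A\triangle B\subseteq K$ and $\|p_A-p_B\|_{[1,l)}>\eps$;
\item a \emph{right witness} for $K$ if either $A\triangle B\subseteq K$ and $\|p_A-p_B\|_{(r,n]}>\eps$, or $A\triangle B\subseteq(r,n]$ and $\rho_K(A,B)>\eps$.
\end{itemize}
Call an interval \emph{clean} if it has no witness of either kind.
A clean interval satisfies \cneu{} on $\X$ with error $2\eps$.
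Singletons are clean, so there is a longest clean interval $J_l$ with left end $l$. If $K\subseteq J_l$, the pair $(A,B)$ is
\begin{itemize}
\item an \emph{outer witness} for $K$ if $A\triangle B$ is disjoint from $J_l$ and $\rho_K(A,B)>\eps$.
\end{itemize}
An interval is not an $\eps$-category on any collection that contains both menus of one of its witnesses.
Moreover, witnesses persist.
A left witness remains one when $r$ increases. A right witness remains one when $l$ decreases. An outer witness remains one when $r$ increases within $J_l$.

For each $l\in N$, select a left witness for the shortest interval with left end $l$ that has one, if there is such an interval. Do the same for outer witnesses.
For each $r\in N$, select a right witness for the shortest interval with right end $r$ that has one, if any.
This gives at most $6|N|$ menus.

Let $K=[l,r]\subseteq N$ be an $\eps$-category on these menus.
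By persistence, $K$ is clean. Hence $K\subseteq J:=J_l$, and by persistence again $K$ has no outer witness.
Fix a menu $A$ that meets $K$, and put
\[
S=A\cap K,\qquad B=A\setminus(J\setminus K),\qquad\alpha=p(K,A),\qquad\beta=p(K,B).
\]
Since $(A,B)$ is not a right witness, $\rho_K(A,B)\le\eps$.
Since $(B,S)$ is not an outer witness, $\rho_K(B,S)\le\eps$.
Since $J$ is clean and $A\triangle B\subseteq J$,
\[
\beta=p(J,B)\ge p(J,A)-2\eps\ge\alpha-2\eps .
\]
Let $\gamma=\min\{\alpha,\beta\}$, so that $\alpha-\gamma\le2\eps$.
If $\gamma=0$, then $\|p_A-\alpha p_S\|_K\le2\alpha\le4\eps$. If $\gamma>0$, then \eqref{E:cond} gives
\[
\|p_A-\alpha p_S\|_K\le2(\alpha-\gamma)+\gamma\Big\|\frac{p_A}\alpha-\frac{p_B}\beta\Big\|_K+\beta\Big\|\frac{p_B}\beta-p_S\Big\|_K\le8\eps .
\]
Finally, $K$ is clean, so both $\|p_A-p_{A\cup K}\|_{X\setminus K}$ and $|\alpha-p(K,A\cup K)|$ are at most $2\eps$.
Adding the three bounds yields $\|p_A-p^K_A\|\le12\eps$.
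On menus that miss $K$ the two choices coincide.
\end{proof}

\subsection{The local characterization}

\begin{proof}[Proof of Proposition~\ref{P:chain}]
For $k\ge2$, let
\[
Z_k=\{x\in A_{k-1}:p(x,A_k)\ne p(x,A_{k-1})\}.
\]
Since $p(z_k,A_k)>0$, some item of $A_{k-1}$ loses probability when $z_k$ is added. Hence $p(Z_k,A_{k-1})>0$.
For a category $C$ on the chain, write $C_k=C\cap A_k$. The axioms give two facts.
\begin{itemize}
\item[(N)] If $z_k\in C$ and $C_{k-1}\ne\varnothing$, then $Z_k\subseteq C$.
\item[(I)] If $z_k\notin C$, and some item of $C$ has the same positive probability in $A_{k-1}$ and $A_k$, then $Z_k\cap C=\varnothing$.
\end{itemize}

(a) Build the order by inserting $z_1,z_2,\dots$ in turn. For $k\ge2$, place $z_k$ immediately to the left of the leftmost item of $Z_k$.
Fix a category $C$ on the chain. We prove by induction on $k$ that, if $C_k\ne\varnothing$, then $C_k$ is an interval of $A_k$ and
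\begin{equation}\label{E:left}
p(C,A_k)>0\ \Longrightarrow\ \text{the leftmost item of $C_k$ has positive probability in $A_k$.}
\end{equation}
This is clear at the first $k$ with $C_k\ne\varnothing$, where $C_k=\{z_k\}$.
Suppose $C_{k-1}\ne\varnothing$. Let $l$ be its leftmost item, and $u$ the leftmost item of $Z_k$.

Assume first that $z_k\in C$.
By (N), $u\in C_{k-1}$, so $C_k$ is an interval.
If $l=u$, the leftmost item of $C_k$ is $z_k$, and \eqref{E:left} holds.
Otherwise $l$ remains leftmost and $l\notin Z_k$.
Since $p(C,A_{k-1})\ge p(Z_k,A_{k-1})>0$, induction gives $p(l,A_k)=p(l,A_{k-1})>0$.

Assume next that $z_k\notin C$.
Let $j<k$ be the last index with $z_j\in C$. Then $C_j=C_k$ and $p(C,A_j)>0$, so $p(l,A_j)>0$ by induction.
By \cind{} for $A_j$ and $A_k$, the restriction of $p_{A_k}$ to $C$ is a multiple of that of $p_{A_j}$. This proves \eqref{E:left}.

In this second case, $C_k$ can fail to be an interval only if $u\in C$ and $l$ lies to the left of $u$. Suppose so.
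As $u\in Z_k$, the set $C$ has positive probability in at least one of $A_{k-1}$ and $A_k$. By \eqref{E:left}, so does $l$.
But $l\notin Z_k$, so $l$ has the same positive probability in both menus. By (I), $u\notin Z_k$, a contradiction.

(b) Say that two sets \emph{overlap} if they are neither disjoint nor nested.
Suppose that categories $C,C'$ on the chain overlap, and let $k$ be least such that $C_k$ and $C'_k$ overlap.
Then $z_k$ is the only item of $C_k\cap C'_k$, of $C_k\setminus C'_k$, or of $C'_k\setminus C_k$.

In the first case, $C_{k-1}$ and $C'_{k-1}$ are nonempty and disjoint. By (N) both contain $Z_k\ne\varnothing$, which is impossible.
In the second case, $\varnothing\ne C_{k-1}\subsetneq C'_{k-1}$, and $Z_k\subseteq C_{k-1}$ by (N).
An item of $C'_{k-1}\setminus C$ therefore has the same probability in $A_{k-1}$ and $A_k$, and this probability is positive.
By (I) for $C'$, the set $Z_k$ is disjoint from $C'$, a contradiction. The third case is symmetric.
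\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:exact}]
For any $p$, take a chain in $X$ and the order of Proposition~\ref{P:chain}(a).
Add the menus of Lemma~\ref{L:int} for this order, with $N=X$ and $\eps=0$.
This gives at most $7n$ menus.
A category $C$ on them is an interval, so $p=p^C$ by the lemma. Hence $C$ is a category on $\X$.

Now let $p$ be positive.
A one-item menu is never involved in a violation of either axiom, so we may drop $A_1$ from the chain and keep $n-1$ menus.
By Proposition~\ref{P:chain}(b), the non-trivial categories on the chain are pairwise disjoint or nested.
Together with $X$ they are the internal nodes of a rooted tree with $n$ leaves, in which each internal node has at least two children. So there are at most $n-2$ of them.
For each one that is not a category on $\X$, add two menus on which it violates an axiom.
The total is at most $(n-1)+2(n-2)=3n-5$. Trivial sets are always categories on $\X$.

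For the equivalences, (1) implies (3) at once, and (3) is equivalent to (2) by Proposition~\ref{P:basic}(b).
Applying (2) to $\D$ gives a non-trivial category on $\X$, and (1) follows from Proposition~\ref{P:basic}(a).
The last assertion is Proposition~\ref{P:lower} with $\eps=0$.
\end{proof}

\subsection{What triples reveal}\label{A:triples}

In this subsection and the next two, fix $0<\eps\le1/20$.
For distinct items $a,b,x$, say that $ab\to x$ is a \emph{rule} if $\{a,b\}$ is not an $\eps$-category on the four menus $ab$, $ax$, $bx$, $abx$.
The items $a,b$ are its \emph{premises}, in no particular order, and $x$ is its \emph{conclusion}.
A set \emph{obeys} the rule unless it contains $a$ and $b$ but not $x$.
A set that obeys all rules is \emph{closed}.

On menus inside $\{a,b,x\}$, the axioms for a set $C$ depend only on $C\cap\{a,b,x\}$.
So an $\eps$-category on a collection obeys every rule whose four menus belong to the collection.
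Write $x\succ y$ if $p(x,xy)>1/2$.

\begin{lemma}\label{L:triple}
Let $a,b,c$ be distinct. If neither $ab\to c$ nor $bc\to a$ is a rule, then $\succ$ orders $a,b,c$ linearly, with $b$ in the middle.
\end{lemma}

\begin{proof}
By \cneu{} for $\{b,c\}$, the numbers $t:=p(a,ab)$, $p(a,ac)$ and $p(a,abc)$ are within $\eps$ of each other.
By \cneu{} for $\{a,b\}$, so are $p(c,bc)$, $p(c,ac)$ and $p(c,abc)$.
Since $p(a,ac)+p(c,ac)=1$, it follows that
\[
p(b,abc)\le2\eps\qquad\text{and}\qquad|p(b,bc)-t|\le2\eps .
\]
Let $\alpha=p(a,abc)+p(b,abc)\ge t-\eps$.
By \cind{} for $\{a,b\}$ and \eqref{E:cond}, we have $\|p_{abc}-\alpha p_{ab}\|_{\{a,b\}}\le2\eps$; this is trivial if $\alpha=0$.
The two coordinates of this difference sum to zero, so $|p(b,abc)-\alpha(1-t)|\le\eps$.
Hence $(t-\eps)(1-t)\le3\eps$, and $t(1-t)\le4\eps\le1/5$.
This forces $t>0.7$ or $t<0.3$.
As $2\eps\le0.1$, the numbers $p(a,ab)$, $p(b,bc)$ and $p(a,ac)$ are all above $1/2$ or all below $1/2$.
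\end{proof}

\begin{lemma}\label{L:helly}
If every two members of a nonempty family of closed sets, distinct or not, have a common item in $A$, then some item of $A$ belongs to all members.
\end{lemma}

\begin{proof}
Otherwise take a minimal subfamily $Q_1,\dots,Q_r$ with no common item in $A$. Then $r\ge3$.
For $i=1,2,3$, pick $x_i\in A$ that lies in every $Q_j$ with $j\ne i$, and therefore not in $Q_i$.
These items are distinct. As the sets are closed, none of $x_1x_2\to x_3$, $x_2x_3\to x_1$, $x_1x_3\to x_2$ is a rule.
By Lemma~\ref{L:triple}, each of the three items is in the middle of the same linear order, which is absurd.
\end{proof}

The two \emph{sides} of an item $a$ are $\{x\ne a:x\succ a\}$ and the set of the remaining items other than $a$.

\begin{lemma}\label{L:lists}
Each side of $a$ can be arranged in a list with the following property.
If $y$ precedes $x$, there are at most two rules such that every set that obeys them and contains $a$ and $x$ also contains $y$.
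\end{lemma}

\begin{proof}
For distinct $x,y$ on the same side, $a$ is not between them in $\succ$.
By Lemma~\ref{L:triple}, at least one of $ax\to y$ and $ay\to x$ is a rule.
Choose one, and draw an arc from $x$ to $y$ if it is the former, and from $y$ to $x$ if it is the latter. This makes the side a tournament.

In a tournament, a vertex $y$ of maximum in-degree is reached from every other vertex by a path of at most two arcs.
Indeed, a vertex with no such path would receive arcs from $y$ and from all in-neighbors of $y$.
Put such a vertex first, delete it, and repeat. The arcs of the paths are the required rules.
\end{proof}

We say that these rules \emph{force $y$ from $a$ and $x$}.
Fix the lists, and let $<_a$ be the linear order on $X$ that consists of one list of $a$ reversed, then $a$, then the other list.

\subsection{Windows}\label{A:windows}

Given a linear ranking of $X$, the \emph{window} $N(a)$ is the longest interval of $<_a$ that contains $a$ and no item that outranks $a$.
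The at most two items next to this interval in $<_a$ are the \emph{guards} of $a$. They outrank $a$.
An item outside $N(a)$ is either a guard or preceded by a guard on its list.

Under a uniformly random ranking, the $j$th item of a list of $a$ lies in $N(a)$ with probability $1/(j+1)$.
So the expected size of $N(a)$ is at most $1+2\ln n\le3\ln n$. Fix a ranking for which
\[
L:=\sum_{a\in X}|N(a)|\le3n\ln n .
\]
A set is \emph{connected} in a graph if it induces a connected subgraph.

\begin{lemma}\label{L:closure}
Let $H$ be a graph on $X$ with $m$ edges. There is a set $\Sigma$ of at most $4m+8n+12L$ rules with the following property.
If $C$ obeys $\Sigma$, and $T\subseteq C$ is nonempty and connected in $H$, then for some item $a$ the set $C\cap N(a)$ contains $T$, is an interval of $<_a$, and is closed.
\end{lemma}

\begin{proof}
Let $H'$ be obtained from $H$ by joining every item to its guards. It has at most $m+2n$ edges.
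We put four groups of rules in $\Sigma$.
\begin{itemize}
\item[(i)] For each item $u$ and each list of $u$, consider the $H'$-neighbors of $u$ in the order of that list.
Whenever $y,x$ are consecutive among them, force $y$ from $u$ and $x$. This takes at most $4(m+2n)$ rules.
\item[(ii)] For each $a$, whenever $y,x\in N(a)$ are consecutive on a list of $a$, force $y$ from $a$ and $x$. This takes at most $2L$ rules.
\item[(iii)] For each $a$ and each $l\in N(a)$, consider the intervals of $<_a$ with left end $l$ that contain the premises of a rule whose conclusion lies to the left of $l$.
If there are any, take the shortest, and include one such rule for it. Do the symmetric thing for right ends. This takes at most $2L$ rules.
\end{itemize}
Call $x\notin N(a)$ an \emph{exit} of $a$ in either of two cases: $x$ is the conclusion of a rule chosen for $a$ in (iii); or, for some $u\in N(a)$ and some list of $u$, the item $x$ is the first $H'$-neighbor of $u$ on that list that lies outside $N(a)$.
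There are at most $4|N(a)|$ exits of $a$.
\begin{itemize}
\item[(iv)] For each $a$ and each exit $x$ of $a$ that is not a guard of $a$, force from $a$ and $x$ the guard that precedes $x$ on its list. This takes at most $8L$ rules.
\end{itemize}

Let $C$ and $T$ be as in the statement.
Let $T'$ be the component containing $T$ in the subgraph of $H'$ induced by $C$, and let $a$ be the highest-ranked item of $T'$.
A guard of $a$ that belonged to $C$ would lie in $T'$ and outrank $a$. So $C$ contains no guard of $a$, and by (iv) it contains no exit of $a$.
Put $Q=C\cap N(a)$.

Suppose $T'\not\subseteq N(a)$. Then $H'$ has an edge $ux$ with $u\in Q$ and $x\in C\setminus N(a)$.
By (i), $C$ contains all $H'$-neighbors of $u$ that precede $x$ on the same list of $u$.
It therefore contains the first $H'$-neighbor on that list that lies outside $N(a)$. That item is an exit, a contradiction.
Hence $T\subseteq T'\subseteq Q$.

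By (ii), $Q$ is an interval of $<_a$.
Suppose it is not closed. Then some rule has its premises in $Q$ and its conclusion outside $Q$, say to the left of the left end $l$ of $Q$.
The rule chosen for $a$ and $l$ in (iii) then also has its premises in $Q$, and its conclusion $x$ to the left of $l$.
As $C$ obeys this rule, $x\in C\setminus Q$. So $x\notin N(a)$, and $x$ is an exit in $C$, a contradiction.
\end{proof}

\subsection{The stable characterization}

\begin{proof}[Proof of Theorem~\ref{T:stable}]
The case $\eps=0$ follows from Theorem~\ref{T:exact}, or directly from Proposition~\ref{P:chain}(a) and Lemma~\ref{L:int}. Let $\eps>0$.

\emph{Step 1: blocks.}
Let $s=\lfloor1/(5\eps)\rfloor$. Then $s\ge4$, and so $1/s\le25\eps/4\le7\eps$.
Split $X$ into $g=\lceil n/s\rceil$ groups of at most $s$ items.
The \emph{blocks} are the unions of two distinct groups; if $g=1$, the only block is $X$.
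Any two items lie in a common block, and each block has at most $2s<1/(2\eps)$ items.
Each item lies in at most $1+n/s$ blocks, so the sum $M$ of the sizes of the blocks satisfies
\[
M\le n+7\eps n^2 .
\]

\emph{Step 2: links.}
Fix a chain $A_1\subset A_2\subset\cdots$ in each block.
For $k\ge2$, define a measure $\nu_k$ on $A_{k-1}$ by $\nu_k(x)=|p(x,A_k)-p(x,A_{k-1})|$.
Its total mass is at least $p(z_k,A_k)\ge1/k>2\eps$.
Consider the closed sets $Q$ such that
\begin{equation}\label{E:heavy}
\nu_k(A_{k-1}\setminus Q)\le\eps .
\end{equation}
The set $X$ is one of them, and any two of them meet in $A_{k-1}$.
By Lemma~\ref{L:helly}, some $b_k\in A_{k-1}$ belongs to all of them.
Let $H$ be the graph on $X$ whose edges are the pairs $z_kb_k$, over all blocks and all $k\ge2$. It has at most $M$ edges.

\emph{Step 3: the collection.}
Let $\Sigma$ be given by Lemma~\ref{L:closure} for $H$.
Let $\D$ consist of the chains, the four menus of each rule in $\Sigma$, and, for each $a$, the menus of Lemma~\ref{L:int} for the order $<_a$ and the set $N(a)$. Then
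\begin{align*}
|\D|&\le M+4(4M+8n+12L)+6L=17M+32n+54L\\
&\le49n+119\eps n^2+162\,n\ln n\le220(n\ln n+\eps n^2).
\end{align*}

\emph{Step 4: every $\eps$-category $C$ on $\D$ is connected in $H$.}
Note that $C$ obeys $\Sigma$.
Fix a block and its chain. We show by induction on $k$ that $C\cap A_k$ is empty or connected in $H$.
The only case that needs an argument is the one in which $z_k\in C$ and $T=C\cap A_{k-1}$ is nonempty, and hence connected.

By Lemma~\ref{L:closure} there is a closed set $Q$ with $T\subseteq Q\subseteq C$. In particular, $Q\cap A_{k-1}=T$.
\cneu{} for $C$ on the menus $A_{k-1}$ and $A_k$ says that $\nu_k(A_{k-1}\setminus T)\le\eps$.
So $Q$ satisfies \eqref{E:heavy}, and $b_k\in Q\cap A_{k-1}=T$.
The edge $z_kb_k$ attaches $z_k$ to $T$, which completes the induction.
Since any two items share a block, $C$ is connected in $H$.

\emph{Step 5: conclusion.}
Apply Lemma~\ref{L:closure} with $T=C$. For some $a$, the set $C$ is an interval of $<_a$ contained in $N(a)$.
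Lemma~\ref{L:int} now gives $d(p,p^C)\le12\eps$.
If $C$ is non-trivial, $p^C$ is a non-degenerate \scc, which proves the last assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:res}]
The upper bound follows from Proposition~\ref{P:basic}(c).
For the lower bound, let $\eps=\tau_k(p)$, and suppose that $\eps\le\min\{k/(440n^2),1/20\}$.
Then $220(n\ln n+\eps n^2)\le k$, so $\delta(p)\le12\eps$ by Theorem~\ref{T:stable}.
The claims about the uniform choice follow from Proposition~\ref{P:lower}.
\end{proof}

\subsection{Weak categorization}\label{A:weak}

\begin{proof}[Proof of Theorem~\ref{T:weak}]
The last assertion is Counterexample~\ref{E:weak}.
By Theorem~4 of Sudano (2024), quoted in Section~\ref{S:weak}, it remains to prove the following: if there is no non-trivial weak category on $\X$, there is none on some collection of at most $2n(n-1)$ menus.

Call $ab\Rightarrow x$ an \emph{implication} if, for some menu $A$ with $a,b\in A$ and $x\notin A$, the ratio of the probabilities of $a$ and $b$ is different in $A$ and in $A\cup\{x\}$.
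A weak category on a collection containing these two menus obeys the implication: if it contains $a$ and $b$, it contains $x$.
Every non-trivial set $S$ disobeys some implication.
Indeed, by assumption the odds between two items of $S$ change when certain outside items are added to a subset of $S$, and these items can be added one at a time.

We build a set $\Gamma$ of implications, starting from the empty set.
Let $\langle T\rangle$ be the least superset of $T$ that obeys $\Gamma$, and let $\mathcal S=\{\langle e\rangle:e\subseteq X,\ |e|=2\}$.
Let $\Phi$ be the number of members of $\mathcal S$ plus the number of its inclusion-minimal members.
Initially $\Phi=n(n-1)$.
As long as $\mathcal S\ne\{X\}$, take a minimal $S\in\mathcal S$, which is non-trivial, and add to $\Gamma$ an implication $ab\Rightarrow x$ that $S$ disobeys.

We claim that $\Phi$ decreases.
Write $\langle\cdot\rangle'$ for the new closure. The new family is the image of $\mathcal S$ under the monotone map $T\mapsto\langle T\rangle'$, and each of its minimal members is the image of a minimal member of $\mathcal S$.
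So neither term of $\Phi$ increases.
If the map is not injective on $\mathcal S$, the first term decreases.
If it is injective, consider $T=\langle\{a,x\}\rangle\in\mathcal S$.
We have $T\ne S$ because $x\notin S$, and $\langle T\rangle'\subseteq\langle S\rangle'$ because $a,x\in\langle S\rangle'$.
By injectivity the inclusion is strict. So $\langle S\rangle'$ is not minimal, and the second term decreases.

After at most $n(n-1)$ steps we reach $\mathcal S=\{X\}$. No non-trivial set then obeys $\Gamma$.
Two menus for each implication in $\Gamma$ give the required collection.
\end{proof}

\end{document}
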